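# When Does Zipping Estimate Divergence? A Sharp Threshold for Adaptive Compressors

Claude

*Autonomous unpublished manuscript*

***Abstract*—The zipping method estimates divergence from compressed file sizes. It appends $m$ symbols of a source $Q$ to $n$ symbols of a source $P$ and records the extra code length. This paper determines when the method is correct. The samples are independent, $P$ has positive conditional probabilities with summable variations, and $Q$ is any stationary ergodic source with entropy rate $H>0$ and divergence rate $D$ from $P$. Let $\log^2 n\ll m\le n$ and $m=n^{\alpha+o(1)}$. For context tree weighting (CTW) of unbounded depth, the extra length per symbol converges in probability to $H+D$ if $\alpha<H/(H+D)$, and to $H$ if $\alpha>H/(H+D)$. An optimally segmented block-sorting code obeys the same law when $P$ is Markov. For LZ77 with an unbounded window the limit is $\min\{H+D,H/\alpha\}$. When $P$ is Markov, no code that competes with all tree sources has a larger threshold. For two distinct positive Markov sources, the CTW code length and the LZ77 pointers cross the threshold along a Gaussian curve, on the scale conjectured by Puglisi *et al.* Finally, every sequential code with per-symbol redundancy $r\to0$, trained on a sample of random length, gives the correct answer for growing $m$ below $\log(1/r)/D$, and the constant $1/D$ is best possible.**

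***Index Terms*—Burrows–Wheeler transform, context tree weighting, divergence estimation, Lempel–Ziv coding, phase transition, stationary ergodic sources, zipping.**

## I. Introduction

Every universal compressor estimates entropy: one simply reads off the size of the compressed file. Whether divergence can also be read off file sizes is much less clear, although it is often done in practice.

Let $\boldsymbol x$ be a realization of length $n$ of a source $P$, and let $\boldsymbol z$ be an independent realization of length $m$ of a source $Q$. Write $H$ for the entropy rate of $Q$, $D$ for the divergence rate $D(Q\|P)$, and $S=H+D$ for the cross entropy. Given a compressor with length function $L$, the *zipping* method of Benedetto, Caglioti, and Loreto [4] (see also [12]) estimates $S$ by

$$\hat S=\frac{L(\boldsymbol{xz})-L(\boldsymbol x)}{m}. \tag{1}$$

Subtracting an estimate of $H$ then gives an estimate of $D$. The compressor is used unmodified, so it continues to learn while it reads $\boldsymbol z$.

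The compression-based estimators known to be consistent prevent such learning. Ziv and Merhav [21] parse $\boldsymbol z$ with phrases taken only from $\boldsymbol x$ and prove consistency for Markov sources. Barnfield *et al.* [1], [2] extend this result, and a variant of it, to decoupled sources. Cai, Kulkarni, and Verdú [6] point out that zipping comes with no convergence guarantee, and they find it unreliable in experiments. They open up two compressors, the Burrows–Wheeler transform (BWT) and CTW, so that $\boldsymbol z$ is scored with statistics learned from $\boldsymbol x$ alone. Their proofs cover Markov sources and, for CTW, a known depth bound. Later work on CTW includes the bounded-depth analysis in [10] and the use of a frozen model in [15].

The closest earlier work is that of Puglisi *et al.* [14]. From a heuristic comparison of match lengths, supported by simulations, they predicted that LZ77 begins to prefer matches inside $\boldsymbol z$ when $m\approx n^{H/S}$. They also conjectured a limiting "learning function" on the scale $\sqrt{\log n}$. Rigorous asymptotics for a single match length are available [9], [13]. We know of no earlier convergence theorem for (1) itself.

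We show that the exponent predicted in [14] governs three different families of compressors. Suppose that $P$ is positive with summable variations, $Q$ is stationary ergodic with $H>0$, $\log^2n\ll m\le n$, and $m=n^{\alpha+o(1)}$. Then $\hat S$ has the following limits in probability.

| Compressor | $\alpha<H/S$ | $\alpha>H/S$ |
|---|---|---|
| CTW of unbounded depth (Theorem 1) | $S$ | $H$ |
| BWT with optimal segmentation, $P$ Markov (Theorem 4) | $S$ | $H$ |
| LZ77 with unbounded window (Theorem 5) | $S$ | $H/\alpha$ |

The ratio $H/S$ can be arbitrarily small, even for memoryless sources. Hence, in this range of $m$, zipping with these compressors is consistent for all such pairs of sources if and only if $m=n^{o(1)}$.

For CTW and the BWT, the whole divergence disappears from the estimate at the threshold, although $\boldsymbol z$ is still a vanishing fraction of the file. The compressor tells the two texts apart by their long contexts. This pays off once $\boldsymbol z$ repeats contexts that $\boldsymbol x$ has never produced.

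Two further results concern whole classes of compressors. For Markov $P$, no code that competes with all tree sources can postpone the failure beyond $n^{H/S}$ (Theorem 2). In the other direction, after a training sample of random length, every sequential code with vanishing redundancy is correct on a logarithmic range of $m$, which we determine exactly (Theorem 3). For positive Markov pairs we also identify the learning function as Gaussian (Theorem 6). As a by-product, we prove consistency of the cross term of the unbounded-depth algorithm that [6] describes but does not analyze (Corollary 1).

Section II sets up the problem and classifies the positions of $\boldsymbol z$. Section III treats CTW, Section IV general compressors, and Section V the BWT and LZ77. Section VI resolves the transition.

## II. Contexts Covered by the Reference Sequence

### A. Sources

The alphabet $\chi$ has $A\ge2$ letters. Logarithms are natural, code lengths are in nats, and $\|\cdot\|$ is the maximum norm. The positive constants $c,C$ may change from line to line but never depend on $n$. "With high probability" means with probability tending to one.

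A *past* $\omega$ is a left-infinite sequence. We call a stationary source $P$ *regular* if its conditional probabilities have a version with $p(a|\omega)\ge\tau>0$ and $V=\sum_{k\ge0}v_k<\infty$. Here $v_k$ is the supremum of $|\log p(a|\omega)-\log p(a|\omega')|$ over letters $a$ and over pasts that agree in their last $k$ symbols. A *Markov source* will always have finite order and positive transition probabilities, so it is regular.

Throughout, $P$ is regular and $Q$ is stationary ergodic. The two-sided processes $X\sim P$ and $Z\sim Q$ are independent, $\boldsymbol x=X_1^n$, and $\boldsymbol z=Z_1^m$. Except in Corollary 1 and Theorem 3, we assume

$$m/\log^2 n\to\infty,\qquad m\le n,\qquad \log m/\log n\to\alpha. \tag{2}$$

Put

$$f_i=-\log p(Z_i|Z_{-\infty}^{i-1}),\qquad g_i=-\log Q(Z_i|Z_{-\infty}^{i-1}).$$

Then $S=Ef_1\geq\tau$, $H=Eg_1$, and $D=S-H$.

Regularity gives $e^{-V}P(u)\le P(u|\omega)\le e^VP(u)$ for every word $u$ and past $\omega$. With $\gamma=\tau e^{-V}$, it follows that for every letter $b$

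$$\gamma\le \frac{P(bu)}{P(u)}\le1-\gamma,\qquad \gamma\le \frac{P(ub)}{P(u)}\le1-\gamma. \tag{3}$$

We use three standard facts.

- **(F1)** Almost surely, $-\frac1k\log P(Z_1^k)\to S$ and $-\frac1k\log Q(Z_1^k)\to H$. Also, $-\log Q(Z_i|Z_{i-\ell}^{i-1})\to g_i$ in $L^1$ as $\ell\to\infty$.
- **(F2)** If $R_\ell=\min\{j\ge1:Z_{j+1}^{j+\ell}=Z_1^\ell\}$, then $\frac1\ell\log R_\ell\to H$ almost surely [13], [16]. The same holds with time reversed.
- **(F3)** If $\sum_ye^{-L(y)}\le1$ and $Y$ has law $\nu$, then $\Pr\{L(Y)<-\log\nu(Y)-t\}\le e^{-t}$ [3].

### B. Items and Cells

A sequence $y_1^N$ consists of $N$ *items* $(y_1^{i-1},y_i)$, each made of a context and a symbol. An item lies *below* a word $s$ if its context ends in $s$.

Let $N_s$ be the number of items of $\boldsymbol x$ below $s$, and let $N_s(a)$ count those with symbol $a$. Put $\hat p_s=N_s(\cdot)/N_s$. Let $\bar p_s$ be the average of $p(\cdot|X_{-\infty}^{i-1})$ over the same items. Define

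$$\mu_s=nP(s),\qquad k_n=\lceil2\gamma^{-1}\log n\rceil,\qquad \ell_n=\left\lfloor\frac{\log n}{2\log(1/\gamma)}\right\rfloor .$$

By (3), words of length $k_n$ have $\mu_s\le1/n$, and words of length $\ell_n$ have $\mu_s\ge\sqrt n$.

The *cell* of a word of length $k_n$ is its shortest suffix $s$ with $\mu_s\le\log^2n$. Every cell satisfies $\mu_s>\gamma\log^2n$ and $\ell_n\le|s|\le k_n$. For large $n$ there are at most $n$ cells.

*Lemma 1:* There is $c_0>0$ with the following property. Call $s$ *$\epsilon$-good* if $N_s\ge c_0\mu_s$ and $\|\hat p_s-\bar p_s\|\le\epsilon$. For fixed $\epsilon>0$ and all $s$ with $\mu_s\ge1$,

$$\Pr\{s\text{ is not }\epsilon\text{-good}\}\le Ce^{-c\mu_s}. \tag{4}$$

With high probability, all words with $\mu_s\ge\gamma\log^2n$ are $\epsilon$-good, and all cells have $N_s\le C\log^2n$.

The proof is in Appendix A.

### C. Isolated and Crowded Positions

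For $k_n<i\le m$, put $u_i=Z_{i-k_n}^{i-1}$ and assign position $i$ to the cell of $u_i$. A position is *isolated* if its cell receives no other position. It is *crowded* if its cell receives at least $\log^7n$ positions. Denote these two sets of positions by $\mathcal I$ and $\mathcal C$. They do not depend on $\boldsymbol x$.

At most $m/\log^8n$ cells satisfy $mQ(s)\ge\log^8n$. Therefore

$$\#\{i\notin\mathcal C:\text{ the cell }s\text{ of }i\text{ has }mQ(s)\ge\log^8n\}\le m/\log n. \tag{5}$$

*Lemma 2:* If $\alpha<H/S$, then $E|\mathcal I|/m\to1$. If $\alpha>H/S$, then $E|\mathcal C|/m\to1$.

*Proof:* Let $w$ be the word of length $\lfloor\beta\log n\rfloor$ preceding position $i$. By (F1) and stationarity, $\mu_w=n^{1-\beta S+o_P(1)}$ and $Q(w)=n^{-\beta H+o_P(1)}$, uniformly in $i$.

If $\alpha<H/S$, choose $\beta$ with $\beta S<1$ and $\beta H>\alpha$. With high probability the cell of $i$ is longer than $w$. By (F2), with high probability $w$ does not recur within distance $m$ in either direction. Then $i$ is isolated.

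If $\alpha>H/S$, choose $\beta$ with $\beta S>1$ and $\beta H<\alpha$. With high probability the cell $s$ of $i$ is a suffix of $w$, and $mQ(s)\ge mQ(w)\ge\log^8n$. Now apply (5). □

## III. Zipping Via Context Tree Weighting

### A. The Compressor

Let $\pi$ be the Dirichlet$(\frac12,\dots,\frac12)$ law. A collection of $N$ symbols with counts $N(a)$ and empirical law $\hat p$ has Krichevsky–Trofimov probability $K=\int\prod_a\theta(a)^{N(a)}\pi(d\theta)$. It satisfies [11]

$$c(N+1)^{-A}\max_\theta\prod_a\theta(a)^{N(a)}\le K\le\max_\theta\prod_a\theta(a)^{N(a)}. \tag{6}$$

By (6) and Pinsker's inequality, the posterior law of $\theta$ obeys

$$\pi\{\|\theta-\hat p\|>\epsilon\mid\text{counts}\}\le C(N+1)^Ae^{-2N\epsilon^2}. \tag{7}$$

Consider any subset of the items of a sequence. Let $K^s$ be the Krichevsky–Trofimov probability of the symbols below $s$. Let $e_s\in\{0,1\}$ count the items whose entire context is $s$. Set $W^s=1$ if no item lies below $s$, and otherwise set

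$$W^s=\tfrac12K^s+\tfrac12A^{-e_s}\prod_{b\in\chi}W^{bs}. \tag{8}$$

Write $W$ for the value at the empty word. The CTW code length is $L(\boldsymbol y)=-\log W(\boldsymbol y)$. For $A=2$ this is the unbounded-depth extension [18] of the method of [19].

A *model* is a full $A$-ary tree, in which the children of $s$ are the words $bs$, together with a distribution $\theta_s$ at each leaf. It predicts $\theta(a|w)=\theta_s(a)$ if the context $w$ ends in a leaf $s$, and $1/A$ otherwise. Draw a random model by making each node that is reached a leaf with probability $\frac12$, with independent parameters $\theta_s\sim\pi$. Then $W$ is the expectation of the product of $\theta(a|w)$ over the items $(w,a)$.

Let $\Pi$ be the posterior law of the model given $\boldsymbol x$. Under $\Pi$, a node $s$ that is reached is a leaf with probability $K^s/(2W^s)$. If it is a leaf, $\theta_s$ has the Dirichlet posterior. Otherwise the subtrees at its children are independent. Moreover,

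$$L(\boldsymbol{xz})-L(\boldsymbol x)=-\log E_\Pi\prod_{i=1}^m\theta(Z_i|\boldsymbol xZ_1^{i-1}). \tag{9}$$

### B. The Posterior at Arbitrary Contexts

The contexts in (9) are not typical of $P$, so we need estimates that hold at every context. In this subsection $u$ ranges over all words of length $k_n$.

Fix $\epsilon\in(0,\tau/6)$. A model is *accurate at $u$* if some suffix $s$ of $u$ is a leaf, $N_s\ge1$, and $\|\theta_s-p(\cdot|\omega)\|\le3\epsilon$ for every past $\omega$ ending in $s$.

*Lemma 3:* Let $b(u)$ be the $\Pi$-probability that the model is inaccurate at $u$, given that the tree reaches the cell of $u$. Then $\max_uE\,b(u)\to0$.

The proof is in Appendix B. It shows that the posterior rarely descends to nodes with few observations.

An average bound is not enough for (9), because models of posterior probability $e^{-Cm}$ could dominate the expectation. Part (b) of the next lemma controls these models.

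*Lemma 4:*

(a) We have $\max_uE\,\Pi\{\text{inaccurate at }u\}\to0$. Furthermore,

$$\max_uE\Big[\sup_{w,\omega}E_\Pi\max_a|\log\theta(a|w)-\log p(a|\omega)|\Big]\to0, \tag{10}$$

where the supremum is over words $w$ and pasts $\omega$ that end in $u$.

(b) Suppose $m=o(n)$. Take a nonrandom set of at most $m$ words $u$ with distinct cells, and let $F$ be the number of them at which the model is inaccurate. For every fixed $\lambda>0$, uniformly over such sets,

$$\log E_\Pi e^{\lambda F}=o_P(m). \tag{11}$$

*Proof:* We first dispose of shallow leaves. Call $s$ *impure* if $p(\cdot|\omega)$ is not constant over the pasts ending in $s$. Fix an impure $s$. Since $v_k\to0$, it has two descendants of a common length $\ell$ on which some $p(a|\cdot)$ has ranges a positive distance apart. By Lemma 1, with high probability both have counts at least $cn$, and their empirical laws are at distance at least $c$.

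Compare the leaf $s$ with the subtree whose leaves are all the descendants $t$ of length $\ell$. By (6) and Pinsker's inequality,

$$\frac{K^s}{W^s}\le n^C\exp\Big(-\sum_tN_tD(\hat p_t\|\hat p_s)\Big)\le e^{-cn}.$$

Choose $\ell_\epsilon$ with $v_{\ell_\epsilon}\le\epsilon$. Let $\mathcal E$ be the set of models that have an impure leaf shorter than $\ell_\epsilon$. Then $\Pi(\mathcal E)\le e^{-cn}$ with high probability.

Assume this bound and the high-probability conclusions of Lemma 1. Condition on which proper suffixes of cells are leaves, in a configuration outside $\mathcal E$. The parameters at these leaves and the subtrees at the cells that are reached are conditionally independent. At each such leaf $s$ we have $\|\hat p_s-p(\cdot|\omega)\|\le2\epsilon$ for all $\omega$ ending in $s$.

Suppose that $s$ is a suffix of $j\ge1$ of the given words. Their cells are distinct, so $N_s\ge c_0\gamma j\log^2n$. By (7), this leaf contributes to $E_\Pi e^{\lambda F}$ a factor of at most

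$$1+Cn^A\exp(\lambda j-2c_0\gamma\epsilon^2j\log^2n)\le1+1/n .$$

A cell that is reached and contains the given word $u$ contributes at most $1+e^\lambda b(u)$. Hence

$$E_\Pi e^{\lambda F}\le e^{\lambda m-cn}+\exp\Big(1+e^\lambda\sum_ub(u)\Big),$$

and Lemma 3 gives (11).

For a single word, the same conditioning gives $\Pi\{\text{inaccurate at }u\}\le e^{-cn}+1/n+b(u)$. This proves the first assertion of (a). Accurate models contribute at most $6\epsilon/\tau$ to (10). Appendix C shows that

$$\max_uE\sup_wE_\Pi\max_a\log^2\theta(a|w)\le C. \tag{12}$$

By the Cauchy–Schwarz inequality, inaccurate models therefore contribute $o(1)$. Since $\epsilon$ is arbitrary, (10) follows. □

### C. Analysis

The next result says that CTW codes isolated positions according to $P$ and crowded positions according to $Q$.

*Proposition 1:* For CTW,

$$L(\boldsymbol{xz})-L(\boldsymbol x)\le\sum_{i\notin\mathcal C}f_i+\sum_{i\in\mathcal C}g_i+o_P(m). \tag{13}$$

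If $m=o(n)$, then also

$$L(\boldsymbol{xz})-L(\boldsymbol x)\ge\sum_{i\in\mathcal I}f_i+\sum_{i\in\mathcal C}g_i-o_P(m). \tag{14}$$

*Proof of (13):* Define the *fine cell* of a word of length $k_n$ as its shortest suffix with $\mu_s\le1/\log n$. By (3), each cell splits into at most $\gamma^{-1}\log^3n$ fine cells.

Let $U$ be the set of fine cells that receive a crowded position and have $N_s=0$. Let $\mathcal B\subseteq\mathcal C$ be the set of positions that they receive. A given fine cell has $N_s\ge1$ with probability at most $1/\log n$. Thus

$$|U|\le Cm/\log^4n,\qquad E|\mathcal C\setminus\mathcal B|\le m/\log n. \tag{15}$$

The value of $W$ does not depend on the order of the items. We add the items of $\boldsymbol z$, with their contexts in $\boldsymbol{xz}$, in three groups.

First add the positions $i>k_n$ outside $\mathcal B$. By Jensen's inequality and (10), $-\log W$ increases by at most

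$$\sum_{i>k_n,\ i\notin\mathcal B}E_\Pi[-\log\theta(Z_i|\boldsymbol xZ_1^{i-1})]\le\sum_{i\notin\mathcal B}f_i+o_P(m).$$

Next add $\mathcal B$. For any collection of at most $2n$ items, (6) gives $K^s\le n^C\prod_bK^{bs}$. Hence, by (8),

$$\tfrac12A^{-e_s}\prod_bW^{bs}\le W^s\le n^CA^{-e_s}\prod_bW^{bs}.$$

Apply these bounds, before and after the addition, at all proper suffixes of words in $U$. There are at most $k_n|U|$ such suffixes. The subtrees rooted in $U$ were empty before the addition, and the other subtrees hanging from these suffixes do not change. So the increase is at most

$$Ck_n|U|\log n-\sum_{s\in U}\log W^s,$$

with $W^s$ evaluated after the addition.

All items below a word of $U$ share their last $\ell_n$ context symbols. By (6), $W^s\ge K^s/2$, and (F1), the increase is therefore at most

$$\sum_{i\in\mathcal B}-\log Q(Z_i|Z_{i-\ell_n}^{i-1})+C|U|\log^2n\le\sum_{i\in\mathcal C}g_i+o_P(m).$$

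Finally add the first $k_n$ positions. Each has predictive probability at least $1/(4n+A)$, so together they cost $O(\log^2n)$. Since the $f_i$ are bounded, (15) gives (13).

*Proof of (14):* In (9), bound the factors outside $\mathcal I\cup\mathcal C$ by one. Conditionally on $Z$, apply Lemma 4(b) to the words $u_i$ with $i\in\mathcal I$. For every fixed $\lambda$ this gives $\Pi\{F>\epsilon m\}\le e^{-\lambda\epsilon m+o_P(m)}$.

When $F\le\epsilon m$, the product over $\mathcal I$ is at most $\exp(-\sum_{\mathcal I}f_i+C_1\epsilon m)$, where $C_1=3/\tau+\log(1/\tau)$.

For a fixed set $\mathcal S$ of cells, consider

$$E_\Pi\prod_{i>k_n:\ \text{cell of }i\,\in\,\mathcal S}\theta(Z_i|\boldsymbol xZ_1^{i-1})\,e^{g_i}.$$

Whether position $i$ enters the product is decided by $Z_1^{i-1}$. For each $\boldsymbol x$ and each model, the product is thus the final value of a likelihood-ratio supermartingale. Its mean is at most one.

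There are $e^{o(m)}$ sets of at most $m/\log^7n$ cells. By Markov's inequality and a union bound, the displayed quantity is at most $e^{o_P(m)}$ for all of them at once. This includes the set of crowded cells. Consequently

$$\frac{W(\boldsymbol{xz})}{W(\boldsymbol x)}\le e^{-\lambda\epsilon m+o_P(m)}+\exp\Big(-\sum_{\mathcal I}f_i-\sum_{\mathcal C}g_i+C_1\epsilon m+o_P(m)\Big).$$

With high probability the two sums total at most $m(S+H+1)$. Choose $\lambda$ with $\lambda\epsilon>S+H+2$, so that the first term is negligible. Letting $\epsilon\to0$ proves (14). □

*Theorem 1:* Let $P$ be regular, let $Q$ be stationary ergodic, and assume (2). For CTW of unbounded depth, in probability,

$$\hat S\to\begin{cases}H+D,&\alpha<H/(H+D),\\ H,&\alpha>H/(H+D).\end{cases} \tag{16}$$

*Proof:* In the first case $m=o(n)$, and all but $o_P(m)$ positions are isolated by Lemma 2. The $g_i$ are uniformly integrable, so the right sides of (13) and (14) both equal $mS+o_P(m)$.

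In the second case all but $o_P(m)$ positions are crowded, and (13) gives $\hat S\le H+o_P(1)$. For fixed $\boldsymbol x$, the ratio $W(\boldsymbol{xz})/W(\boldsymbol x)$ is a probability distribution in $\boldsymbol z$. The reverse inequality follows from (F3) and (F1). □

Freezing the model removes the threshold. The extended CTW algorithm of [6, Sec. IV-C] assigns to $Z_i$ a probability $\tilde p_i$. This is an average of the predictions $(N_s(Z_i)+\frac12)/(N_s+\frac A2)$ over the suffixes $s$ of $Z_1^{i-1}$ with $N_s\ge1$. The weights are the posterior leaf probabilities, except that the longest such suffix takes all the remaining weight.

*Corollary 1:* Let $P$ be regular and $Q$ stationary ergodic. If $m/\log^2n\to\infty$, then $-\frac1m\sum_{i\le m}\log\tilde p_i\to S$ in probability. No upper bound on $m$ is needed.

*Proof:* For $i>k_n$ we have $|\tilde p_i-e^{-f_i}|\le3\epsilon+2\Pi\{\text{inaccurate at }u_i\}$. By Appendix C, $E\log^2\tilde p_i\le C$. Lemma 4(a) now shows that $E|\log\tilde p_i+f_i|\to0$ uniformly in $i>k_n$. The first $k_n$ terms total $O(\log^2n)$. □

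## IV. Bounds for General Compressors

### A. The Threshold Cannot Be Raised

Call $L$ *tree-competitive* if, for each $N\ge2$, it satisfies Kraft's inequality on $\chi^N$ and

$$L(y_1^N)\le-\sum_{i=1}^N\log\theta(y_i|y_1^{i-1})+C|T|\log N \tag{17}$$

for every finite model with $|T|$ leaves. By (6) and (8), CTW is tree-competitive.

*Theorem 2:* Let $P$ be Markov, let $Q$ be stationary ergodic, and assume (2) with $\alpha>H/S$. Then $\hat S\to H$ in probability for every tree-competitive code.

*Proof:* Let $P$ have order $d$. By (17) and (F3),

$$L(\boldsymbol x)=-\log P(\boldsymbol x)+O_P(\log n). \tag{18}$$

By (F3) again, $L(\boldsymbol{xz})\ge-\log[P(\boldsymbol x)Q(\boldsymbol z)]-O_P(1)$. Hence $\hat S\ge H-o_P(1)$.

For the upper bound, take $U$ and $\mathcal B$ as in (15). Consider the tree whose internal nodes are the words shorter than $d$ and the proper suffixes of words in $U$. It has at most $A^d+Ak_n|U|$ leaves. At leaves outside $U$, use the transition probabilities of $P$. At a leaf in $U$, use the conditional law of $Q$ given the last $\ell_n$ symbols, mixed with the uniform law with weight $1/n$.

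No item of $\boldsymbol x$ lies below a word of $U$. Thus (17) and (F1) give

$$L(\boldsymbol{xz})\le-\log P(\boldsymbol x)+\sum_{i\notin\mathcal B}f_i+\sum_{i\in\mathcal B}g_i+o_P(m).$$

By Lemma 2 and (15), $|\mathcal B|=m-o_P(m)$. Subtracting (18) completes the proof. □

### B. The Range in Which Every Sequential Code Is Correct

A code is *sequential* if $L(\boldsymbol y)=-\log R(\boldsymbol y)$ for a probability measure $R$ on infinite sequences. Such a code may misbehave at a sparse set of times at little cost in redundancy. We therefore randomize the training length. Let $n'$ be uniform on $\{1,\dots,n\}$ and independent of the data, and let $\hat S'$ be (1) with $X_1^{n'}$ in place of $\boldsymbol x$.

*Theorem 3:* Let $P$ be regular, let $Q$ be stationary ergodic, and let $m\to\infty$.

(a) Suppose that a sequential code satisfies

$$E[L(X_1^{2n})+\log P(X_1^{2n})]\le nr_n,\qquad 1/n\le r_n\to0. \tag{19}$$

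If $\limsup m/\log(1/r_n)<1/D$, where $1/0=\infty$, then $\hat S'\to S$ in probability.

(b) For each $\rho\in(0,1]$ there is a sequential code that satisfies (19) for every Markov $P$, with $r_n=C_Pn^{-\rho}\log n$, and for which

$$\hat S'\le H+\frac{\rho\log n}m+o_P(1).$$

For $D>0$, this code is inconsistent whenever $\liminf m/\log(1/r_n)>1/D$.

*Proof:* (a) Let $\kappa_t$ be the divergence between the laws of the first $t$ symbols under $P$ and under $R$. It is nondecreasing in $t$. Given $X_1^t$, the expected divergence between the two conditional laws of the next $m$ symbols is $\kappa_{t+m}-\kappa_t$. Since $m=O(\log n)$, its average over $t\le n$ is at most $m\kappa_{2n}/n\le mr_n$.

Call $w\in\chi^m$ *bad* if $|\log R(w|X_1^{n'})-\log P(w|X_1^{n'})|>1$. Divergence dominates squared Hellinger distance, so the expected conditional $P$-probability of the bad words is at most $Cmr_n$.

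We now change measure, as in the analysis of importance sampling [7]:

$$\Pr\{\boldsymbol z\text{ is bad}\}\le\Pr\{Q(\boldsymbol z)>e^{m(D+\epsilon)}P(\boldsymbol z)\}+Ce^{V}mr_ne^{m(D+\epsilon)}.$$

For small $\epsilon$ both terms vanish, by (F1) and the hypothesis on $m$. If $\boldsymbol z$ is not bad, then $|m\hat S'+\log P(\boldsymbol z)|\le1+V$. Now use (F1).

(b) We mix over restarts, in the manner of [17]. After each time $t\ge1$, restart CTW from an empty history with probability $\delta_t=t^{-\rho}/2$, independently over $t$.

The pattern with no restart up to time $2n$ costs at most $2\sum_{t\le2n}\delta_t=O(n^{1-\rho}\log n)$. Together with (17), this gives (19).

Keeping only the patterns that restart after time $n'$ and not again inside $\boldsymbol z$ gives

$$m\hat S'\le\rho\log n+\log2+2m\delta_{n'}-\log W(\boldsymbol z).$$

Here $\delta_{n'}\to0$ in probability. Also $-\log W(\boldsymbol z)\le mH+o_P(m)$, by (17) applied to complete trees of large fixed depth. □

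## V. Zipping Via the BWT and Via String Matching

### A. Block Sorting

Sort the items of $y_1^N$ lexicographically by context, reading each context from its most recent symbol backward, and list their symbols. This is the BWT [5] of the reversed sequence. The list, together with one index in $\{0,\dots,N\}$, determines $y_1^N$.

As in [8], we code the list as a piecewise memoryless sequence. Put

$$L_J(y_1^N)=(J+1)\log(N+1)+\min\sum_{j=1}^J-\log K(I_j),\qquad L=\min_JL_J,$$

where the inner minimum is over partitions of the list into $J$ nonempty segments $I_j$. Counting partitions gives

$$\sum_{\boldsymbol y\in\chi^N}e^{-L_J(\boldsymbol y)}\le\binom{N-1}{J-1}(N+1)^{-J}\le\frac1{(J-1)!\,(N+1)}. \tag{20}$$

The items below any word are consecutive in the list. In a model with $|T|$ leaves, at most $|T|$ items lie below no leaf. By (6) and (20), this code is therefore tree-competitive.

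*Theorem 4:* Let $P$ be Markov, let $Q$ be stationary ergodic, and assume (2). Then (16) holds for the block-sorting code above.

*Proof:* Theorem 2 covers $\alpha>H/S$, so let $\alpha<H/S$. Applying (17) to the model of $P$ gives

$$L(\boldsymbol{xz})\le-\log P(\boldsymbol x)+\sum_{i\le m}f_i+O(\log n). \tag{21}$$

With (18), this shows that $\hat S\le S+o_P(1)$.

For the lower bound, let $J$ be the number of segments in an optimal partition for $\boldsymbol{xz}$. By (20), (F3), and a union bound over $J$, with high probability

$$L(\boldsymbol{xz})\ge-\log[P(\boldsymbol x)Q(\boldsymbol z)]+\log(J-1)!-\log n.$$

Comparison with (21) gives $\log(J-1)!=O(m)$. Hence $J=o(m)$.

Let $P$ have order $d$. Cut the segments further at both ends of the interval of items below each word of length $d$. By (6), these boundedly many cuts cost $O(\log n)$. Deleting the items of $\boldsymbol z$ now leaves a partition of the sorted list of $\boldsymbol x$. Therefore

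$$L(\boldsymbol{xz})-L(\boldsymbol x)\ge\sum_I-\log\frac{K(I)}{K(I\cap\boldsymbol x)}-O(\log n), \tag{22}$$

where $I\cap\boldsymbol x$ denotes the items of $\boldsymbol x$ in segment $I$. Every summand is nonnegative.

Fix $\epsilon>0$ and a large constant $j_0$. The segments with fewer than $j_0$ isolated items contain $o(m)$ such items in total.

Consider a segment with $j\ge j_0$ isolated items. It lies below a single state $s$ of $P$ and contains at least $j-2$ entire cells. By Lemma 1, its entire cells are $\epsilon$-good and hold at least $cj\log^2n$ items of $\boldsymbol x$. Its other items from $\boldsymbol x$ lie in at most two partial cells or are among the first $k_n$ items. There are at most $C\log^2n$ of those. So for large $j_0$, the empirical law of $I\cap\boldsymbol x$ is within $2\epsilon$ of $p(\cdot|s)$.

The ratio in (22) is the posterior predictive probability of the symbols of $\boldsymbol z$ in $I$. Dropping the nonisolated symbols and using (7), we obtain

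$$\frac{K(I)}{K(I\cap\boldsymbol x)}\le\prod_{i\in\mathcal I\cap I}(e^{-f_i}+3\epsilon)+Cn^Ae^{-cj\log^2n}\le2\prod_{i\in\mathcal I\cap I}(e^{-f_i}+3\epsilon).$$

Thus (22) is at least $\sum_{\mathcal I}f_i-3\epsilon m/\tau-o(m)$. Apply Lemma 2 and let $\epsilon\to0$. □

### B. LZ77

We use the greedy parsing of [20] with an unbounded window. Each phrase is the longest prefix of the unparsed text that also starts at an earlier position, or a single letter if there is no such prefix. Overlaps are allowed. A phrase of length $l$ that starts at position $j$ costs $\log j+2\log l+c_1$, where $c_1$ is a fixed constant.

*Theorem 5:* Let $P$ be regular, let $Q$ be stationary ergodic with $H>0$, and assume (2). For LZ77, $\hat S\to\min\{S,H/\alpha\}$ in probability, where $H/0=\infty$.

*Proof:* Put $\ell^*=\max\{1/S,\alpha/H\}\log n$. Let $\Lambda_i$ be the length of the longest prefix of $Z_i^\infty$ that has an earlier start in $\boldsymbol xZ_1^\infty$. Then $\Lambda_{i+1}\ge\Lambda_i-1$. By Lemma 1, with high probability every word with $\mu_s\ge\log^2n$ occurs in $\boldsymbol x$. In particular, $\Lambda_i\ge\ell_n$ for all $i$.

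Call $i\le m$ *exceptional* if $|\Lambda_i-\ell^*|>\epsilon\ell^*$. We claim that there are $o_P(m)$ exceptional positions.

By (F1), all but $o_P(m)$ positions have a match in $\boldsymbol x$ of length at least $(1-\epsilon)(\log n)/S$. If $\alpha>0$, then (F2) shows that all but $o_P(m)$ positions have an earlier match in $\boldsymbol z$ of length at least $(1-\epsilon)\alpha(\log n)/H$.

In the other direction, let $\ell=\lceil(1+\epsilon)\ell^*\rceil$ and $w=Z_i^{i+\ell-1}$. Given $Z$, the word $w$ occurs in $\boldsymbol x$ with probability at most $\mu_w=o_P(1)$. By (F2), it has an earlier start in $\boldsymbol z$ with probability $o(1)$. The positions with no earlier start in $\boldsymbol z$ carry distinct words, so at most $\ell$ of them match a word that straddles the junction. This proves the claim.

We pass from positions to phrases. If a phrase covers at least $(1+2\epsilon)\ell^*$ positions of $\boldsymbol z$, then a fixed fraction of those positions are exceptional. Such phrases therefore cover $o_P(m)$ positions.

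If a phrase starts at $i$ and $\Lambda_i\le(1-2\epsilon)\ell^*$, then all positions of $\boldsymbol z$ in $(i-\epsilon\ell^*,i]$ are exceptional. Phrase starts are at least $\ell_n$ apart, so there are $o_P(m/\log n)$ such phrases.

Since $\epsilon$ is arbitrary, the number of phrases that start in $\boldsymbol z$ is $(1+o_P(1))m/\ell^*$. Each pointer costs $\log n+O(1)$. By concavity of the logarithm, the lengths cost $o_P(m)$ in total. Appending $\boldsymbol z$ affects only the last phrase of $\boldsymbol x$, whose cost changes by $O(\log n)$. Hence $\hat S=(\log n)/\ell^*+o_P(1)$. □

## VI. The Transition Window

Let $P$ and $Q$ both be Markov, with $D>0$. Choose $\tau$ and $V$ valid for both sources. Define

$$G(w)=\log Q(w)-\frac HS\log P(w),\qquad \sigma^2=\lim_{k\to\infty}\frac1k\operatorname{Var}G(Z_1^k).$$

Up to a bounded term, $G(Z_1^k)$ is a centered additive functional of a finite, irreducible, aperiodic Markov chain.

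We have $\sigma>0$. Otherwise the functional would be a coboundary, and $G$ would be bounded. Every word of length $k$ would then satisfy $Q(w)\ge cP(w)(1-\gamma)^{-kD/S}$. Summing over $w$ gives a contradiction for large $k$.

*Theorem 6:* Let $P$ and $Q$ be Markov sources with positive transition probabilities and $D>0$. Suppose that

$$\frac{\log m-(H/S)\log n}{\sqrt{\log n}}\to t\in\mathbb R .$$

Put $\varphi=\Phi(-t\sqrt S/\sigma)$, where $\Phi$ is the standard normal distribution function. Then the following limits hold in probability.

(a) For CTW, $\hat S\to H+\varphi D$.

(b) For LZ77, among the phrases that start in $\boldsymbol z$, the fraction whose pointer leads to a start in $\boldsymbol x$ tends to $\varphi$. This holds for any rule of choosing among longest matches.

*Proof:* Read $Z$ forward or backward from a fixed time. Stop at the first word $s$ with $\mu_s\le\log^an$, where $a$ is any fixed real number. By (3) and the central limit theorem for Markov chains, $|s|=k_0+O_P(\sqrt{\log n})$, where $k_0=\lfloor(\log n)/S\rfloor$. By the ergodic theorem, $G$ varies by $o_P(\sqrt{\log n})$ over such a range of lengths. If $s_0$ is the word read after $k_0$ steps, then

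$$\frac{\log(mQ(s))}{\sqrt{\log n}}=t+\frac{G(s_0)}{\sqrt{\log n}}+o_P(1)\ \Longrightarrow\ \mathcal N(t,\sigma^2/S). \tag{23}$$

The forward statement also holds from each of the finitely many initial states.

We also need a bound on repetitions. For any $\delta>0$,

$$\Pr\{mQ(s)\le\delta\text{ and }s\text{ recurs within distance }m\}\le C\delta+2k_n(1-\tau)^{\ell_n}. \tag{24}$$

Indeed, two specified disjoint occurrences of a word $s$ have probability at most $e^VQ(s)^2$. Summing over shifts and over stopping words with $mQ(s)\le\delta$ gives the first term. A repetition at a given shift smaller than $k_n$ prescribes at least $\ell_n$ symbols in terms of earlier ones. This gives the second term.

(a) Let $\eta_i$ be the indicator of the event $G(Z_{i-k_0}^{i-h})<-t\sqrt{\log n}$, where $h=\lceil\log\log n\rceil$. Apply (23) to the cell of $i$, together with (5) and with (24) for $\delta=1/\log n$. Apart from $o_P(m)$ positions, $i$ is isolated when $\eta_i=1$ and crowded when $\eta_i=0$. Proposition 1 gives

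$$\hat S=\frac1m\sum_{i\le m}\big(\eta_if_i+(1-\eta_i)g_i\big)+o_P(1).$$

We have $E\eta_i\to\varphi$. By geometric mixing, $\eta_i$ is asymptotically independent of $(f_i,g_i)$. The summands are bounded, and each depends on $O(\log n)$ consecutive symbols, so the variance of their average vanishes. The limit is $\varphi S+(1-\varphi)H$.

(b) Let $w_i^-$ and $w_i^+$ be the shortest prefixes of $Z_i^\infty$ with $\mu_w\le\log^3n$ and $\mu_w\le\log^{-3}n$, respectively. Their lengths differ by $O(\log\log n)$. Put $Y_i=\log(mQ(w_i^-))/\sqrt{\log n}$.

Fix $\epsilon>0$. By Lemma 1, applied to both sources, with high probability every $w_i^-$ occurs in $\boldsymbol x$, and every word with $mQ(w)\ge\log^4n$ occurs in $Z_1^{\lfloor\epsilon m\rfloor}$. Consider a position $i>\epsilon m$.

If $Y_i<-\epsilon$, the longest match at $i$ begins with $w_i^-$. By (24), outside an event of probability $O(\log^{-3}n)$, this word has no earlier start in $\boldsymbol z$. Every longest match then starts in $\boldsymbol x$.

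If $Y_i>\epsilon$, then $w_i^+$ occurs in $Z_1^{\lfloor\epsilon m\rfloor}$, so the longest match begins with $w_i^+$. The probability that this word has a start in $\boldsymbol x$ is at most $\log^{-3}n+k_n(1-\tau)^{\ell_n}$. The second term covers occurrences that straddle the junction.

These exceptions affect $o_P(m/\log n)$ positions, and hence a vanishing fraction of the phrases. It remains to find the empirical law of $Y_i$ along the phrase starts $i_1<i_2<\cdots$ in $Z_1^\infty$.

Condition on an $\boldsymbol x$ that contains all words of length $\ell_n$. The $i_j$ are stopping times. By the strong Markov property and (23), the conditional law of $Y_{i_j}$ given $Z_{-\infty}^{i_j}$ tends uniformly to $\mathcal N(t,\sigma^2/S)$. Moreover, $Y_{i_j}$ is known by time $i_{j+q}$, where $q=\lceil k_n/\ell_n\rceil$ is bounded. The conditionally centered indicators of $\{Y_{i_j}<y\}$ are therefore uncorrelated at lags of at least $q$, and they obey the weak law of large numbers.

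By the proof of Theorem 5, there are $(1+o_P(1))mS/\log n$ phrases in $\boldsymbol z$. A fraction $O(\epsilon)$ of them start before $\epsilon m$. Letting $\epsilon\to0$ proves (b). □

For positive Markov sources, part (b) establishes the scaling conjectured in [14], in terms of the phrases of the actual parsing. Part (a) shows that for CTW the same curve multiplies the divergence itself.

As an illustration, take binary memoryless sources with $P(0)=0.3$ and $Q(0)=0.7$, one of the pairs simulated in [14]. Then $H\approx0.611$, $S\approx0.950$, and $\sigma\approx0.638$. Evaluated at $n=10^6$, the limiting formula has CTW losing half of the divergence near $m=7000$, when $\boldsymbol z$ is less than one percent of the file.

## Appendix A

We prove Lemma 1. Let $d=|s|$ and $\ell=\lceil1/P(s)\rceil$. By (3), $\ell+d\le C/P(s)$. Divide $X_1^{n-1}$ into blocks of length $\ell+d$. In a given block, let $Y$ count the occurrences of $s$ that start in its first $\ell$ positions.

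Condition on everything before the block. Then $EY\ge e^{-V}$. Given one occurrence, a later one at shift $j$ has probability at most $(1-\tau)^j$ if $j<d$, and at most $e^VP(s)$ otherwise. Hence $EY^2\le C\,EY$, and

$$\Pr\{Y\ge1\}\ge\frac{(EY)^2}{EY^2}\ge c.$$

When $\mu_s$ is large there are at least $c\mu_s$ blocks. The Chernoff bound gives $\Pr\{N_s<c_0\mu_s\}\le Ce^{-c\mu_s}$. For bounded $\mu_s$ this is trivial.

Now sum $\mathbf 1\{X_i=a\}-p(a|X_{-\infty}^{i-1})$ over the first $j$ items of $X_1^\infty$ below $s$. This is a martingale in $j$ with increments bounded by one. By Azuma's inequality,

$$\Pr\{N_s\ge c_0\mu_s,\ \|\hat p_s-\bar p_s\|>\epsilon\}\le2A\sum_{j\ge c_0\mu_s}e^{-j\epsilon^2/2}.$$

This proves (4). At most $nk_n$ words have $\mu_s\ge1$, so a union bound gives the simultaneous statement.

Finally, let $s$ be a cell. Split its possible starting positions into residue classes modulo $|s|$. The count in each class is dominated by a binomial variable of mean $O(\log n)$. For large $C$, it exceeds $C\log n$ with probability at most $n^{-3}$. A union bound over classes and cells gives $N_s\le C\log^2n$. □

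## Appendix B

We prove Lemma 3. Let $s_j$ be the suffix of $u$ of length $j$, and fix a past $\omega_0$ ending in $u$. Take constants $M_0<M_1$. Let $j_0$ and $j_1$ be the last indices with $\mu_{s_j}\ge M_0$ and $\mu_{s_j}\ge M_1$, respectively. For large $n$, the cell of $u$ has length between $\ell_n$ and $j_1$. By (3),

$$\gamma^{j_0-j_1}\le\frac{M_0}{\gamma M_1}. \tag{25}$$

Let $\mathcal T$ consist of the children of $s_{j_1},\dots,s_{j_0-1}$ that are not suffixes of $u$. Then $|\mathcal T|\ge j_0-j_1$. Multiplying the posterior splitting probabilities along the path gives

$$\Pi\{\text{reach }s_{j_0}\mid\text{reach }s_{j_1}\}\le\frac{A^{-\bar e}\,W^{s_{j_0}}\prod_{t\in\mathcal T}W^t}{W^{s_{j_1}}},\qquad \bar e=\sum_{j_1\le j<j_0}e_{s_j}. \tag{26}$$

We compare the numerator and the denominator with $p^*$, the product of $p(X_i|X_{-\infty}^{i-1})$ over the items below $s_{j_1}$.

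*The denominator.* Since $EN_{s_{j_1}}\le M_1/\gamma$, we have $N_{s_{j_1}}\le M_1^2$ except with probability $1/(\gamma M_1)$. Apply (6) with $\theta=p(\cdot|\omega_0)$, and note that $M_1^2v_{j_1}\to0$. For large $n$,

$$W^{s_{j_1}}\ge cM_1^{-2A}p^*. \tag{27}$$

*The numerator.* Put $\rho=\gamma^{3A}$ and choose $h$ with $2^{-h}\le\rho/2$. Choose $\eta>0$ so that every ball of radius $3\eta$ has $\pi$-measure at most $\rho/4$. Let $B$ be the ball of this radius around $p(\cdot|\omega_0)$.

From each $t\in\mathcal T$, fix a downward path of $h$ nodes that begins at $t$. If $t$ is a child of $s_j$, then these nodes have $\mu\ge\gamma^h\mu_{s_j}$. The $\mu_{s_j}$ decrease geometrically in $j$. By (4), all the nodes on all these paths are $\eta$-good, except with probability $Ce^{-cM_0}$. For large $M_0$ and $n$, (7) then shows that the Dirichlet posterior at each of them gives $B$ mass at least $\frac12$.

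For a model drawn from the prior below $t$, define $\zeta_t$ as follows. It equals $1$ if the fixed path contains no leaf, $2$ if the path contains a leaf with parameter in $B$, and $0$ otherwise. Its prior mean is at most $2^{-h}+2\pi(B)\le\rho$. On the event just described,

$$W^t\le\widetilde W^t:=E_{\text{prior}}\Big[\zeta_t\prod_{(w,a)\text{ below }t}\theta(a|w)\Big].$$

For any fixed models in these subtrees and below $s_{j_0}$, the likelihood of the items below $s_{j_1}$, divided by $p^*$, has mean one. It is a product of likelihood ratios over predictable times. By Fubini's theorem,

$$E\Big[A^{-\bar e}\,W^{s_{j_0}}\prod_{t\in\mathcal T}\widetilde W^t\Big/p^*\Big]\le\rho^{j_0-j_1}.$$

Except with probability $1/M_1$, the variable in brackets is thus at most $M_1\rho^{j_0-j_1}$. Together with (25) and (27), this bounds (26) by

$$C(M_0/\gamma)^{3A}M_1^{1-A},$$

outside an event of probability at most $Ce^{-cM_0}+C/M_1$. The same bound holds when we condition only on reaching the cell of $u$.

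If the tree reaches that cell but not $s_{j_0}$, then it has a leaf $s_j$ with $\ell_n\le j<j_0$. All these nodes are $\epsilon$-good except with probability $Ce^{-cM_0}$, and $v_j\le\epsilon$ for large $n$. By (7), such a leaf is inaccurate with posterior probability at most $Ce^{-cM_0}$. We conclude that

$$\limsup_{n\to\infty}\max_uE\,b(u)\le Ce^{-cM_0}+C/M_1+C(M_0/\gamma)^{3A}M_1^{1-A},$$

where the constants do not depend on $M_0$ or $M_1$. Let $M_1\to\infty$ and then $M_0\to\infty$. □

## Appendix C

We prove (12). Let $\Gamma(u)$ be the maximum of $\log[(N_s+1)/(N_s(a)+1)]$ over all letters $a$ and all words $s$ that are suffixes or descendants of $u$.

Fix $1\le M\le n$, and let $s'$ be the shortest suffix of $u$ with $\mu_{s'}<M$. By (4), its proper suffixes are all $(\tau/2)$-good except with probability $Ce^{-cM}$. At those nodes the ratio is then at most $2/\tau$. Every other node under consideration has $N_s\le N_{s'}$, and $\Pr\{N_{s'}>M^2\}\le1/M$. Hence

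$$\Pr\{\Gamma(u)>\log(2/\tau)+\log(M^2+1)\}\le C/M.$$

Since also $\Gamma(u)\le\log(n+1)$, we obtain $E\,\Gamma(u)^2\le C$, uniformly in $n$ and $u$.

At a leaf $s$, the posterior law of $\theta_s(a)$ is a beta law. Its first parameter is $N_s(a)+\frac12$, and its two parameters sum to $N_s+\frac A2$. With $\psi$ the digamma function, $\log\theta_s(a)$ has mean $\psi(N_s(a)+\frac12)-\psi(N_s+\frac A2)$ and variance at most $\psi'(\frac12)$. Its second moment is therefore at most $C(1+\Gamma(u)^2)$. A context that ends in no leaf receives probability $1/A$. This proves (12).

Finally, $(N_s(a)+\frac12)/(N_s+\frac A2)\ge e^{-\Gamma(u)}/A$ at all these nodes. This gives the moment bound used in Corollary 1. □
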